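# Motivating a Careerist with a Floor and Two Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal restricts the actions of an agent who can learn the state at a cost and who wants to keep his office. Liu (2021) shows in a three-state model that removing the status quo can motivate him to learn. We study the design problem for any prior on a compact state space, any compact set of actions bounded below by the status quo, and any office rent. We allow mixed strategies and impose the D1 refinement. The principal's policy payoff is concave, and the noncongruent type has state-independent preferences that are always at least as conservative as hers. For each delegation set we find the exact cost cutoffs below which some equilibrium, and every equilibrium, is informative. When the principal selects the equilibrium, her optimum is attained either by at most two actions without learning, or by a floor with at most two gaps. An example needs the floor and both gaps. A floor alone never raises the cutoff for every equilibrium to be informative, and on an interval of actions it raises neither cutoff. With quadratic losses and a large enough interval of actions, we give in closed form the highest cost that any restriction can overcome.

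## 1 Introduction

An official who is judged before the results of his decisions are known has a reason to choose whatever looks good. If he expects to do so in most circumstances, he has little reason to study the circumstances. His superior may be unable to pay for effort or to commit to a personnel rule, but she can often decide which policies he may choose. How much motivation can this power provide, and how should she use it?

Liu (2021) gives a first answer in a model with three states and three policies: the status quo, a moderate reform, and a radical reform. Forbidding the status quo makes it credible to dismiss an agent who chooses the moderate reform. This can support information acquisition at costs where full delegation does not (Proposition 2 there), although an uninformed pooling equilibrium survives alongside the informative one. With three policies there are only three restrictions worth comparing. With many policies, each possible restriction induces its own signaling game.

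**Our approach.** We analyze all of these games at once. We keep Liu's timing and two types, and drop the three states, the three actions, the quadratic losses, the bounds on the office rent, and the restriction to pure retention. Retention in any equilibrium turns out to be summarized by one number, which we call the *standard*. It is the policy loss that a conservative agent would have to bear in order to be retained for sure. Under two preference assumptions stated in Section 2, this gives four results.

1. Every delegation set has two explicit cost cutoffs. Some equilibrium is informative up to the higher cutoff, and every equilibrium is informative below the lower one (Proposition 1).
2. A floor moves these cutoffs exactly as an increase in the office rent would. It never raises the lower cutoff, so the surviving pooling equilibrium in Liu's model reflects a general limit on floors. It can raise the higher cutoff only if the feasible set has holes (Proposition 2).
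3. With quadratic losses and a large enough interval of actions, the strongest motivation comes from keeping the status quo and removing all moderate reforms. The resulting cutoff exceeds what any restriction achieves with an unaccountable agent (Proposition 3).
4. Whenever the principal wants the agent to learn, a floor with at most two gaps suffices (Proposition 4). The floor disciplines the conservative agent. The first gap deters the aligned agent from overreaching to prove himself, and the second removes the policies he would like if he stayed ignorant.

The model comes from Liu (2021), who builds on Maskin and Tirole (2004) and Fox (2007). Liu also describes an online supplement, which we know only through that description. It treats mixed retention in the baseline model and, in richer action spaces, restrictions that reach the ex ante optimal action. Our results cover all compact delegation sets and optimize over them.

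Several ingredients are borrowed. The gap around the ex ante optimal action is Szalay's (2005) idea, which Ball and Gao (2024) develop for a biased agent. Neither paper has a retention decision. Comparing a delegation set with one whose holes have been filled is a standard method (Alonso and Matouschek 2008), and so is randomized retention that keeps an imitator indifferent (Canes-Wrone, Herron, and Shotts 2001). Rappoport (2022) studies how delegation can suppress reputational incentives. Our contribution is to determine how the delegation set and the uncommitted retention decision jointly fix the value of information, and to derive the form of the optimal set.

## 2 Model

A principal (she) delegates to an agent (he). The state $\omega$ has a full-support prior on a compact metric space $\Omega$. The feasible actions form a compact set $X\subset[0,\infty)$, with status quo $0\in X$ and largest element $\bar x$.

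The agent is *congruent* with probability $\pi\in(0,1)$ and *noncongruent* otherwise, and only he knows which. The principal and the congruent type have policy payoff $v(x,\omega)$, which is continuous on $[0,\bar x]\times\Omega$. The noncongruent type has policy payoff $-h(x)$, where $h$ is continuous and strictly increasing on $[0,\bar x]$ and $h(0)=0$. Either type earns a rent $R>0$ if retained.

The principal first chooses a nonempty compact delegation set $D\subseteq X$. The agent may then privately pay $k>0$ to observe $\omega$, after which he chooses $x\in D$. Seeing only $x$, the principal retains him or draws a replacement from the same pool. She gains $B>0$ if the final officeholder is congruent.

Information is useless to the noncongruent type, so he never buys it (Liu 2021, Lemma 1). We write $i\in\Omega\cup\{\varnothing\}$ for the congruent type's information, where $\varnothing$ means uninformed, and set $v(x,\varnothing):=\mathbb E\,v(x,\omega)$.

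An *equilibrium* under $D$ is a perfect Bayesian equilibrium, possibly mixed, that satisfies D1. Appendix A gives the definition. An equilibrium is *informative* if the congruent type acquires information with positive probability, and *fully informative* if he does so with probability one.

We maintain two assumptions throughout.

**Assumption 1.** For every $\omega$, $v(\cdot,\omega)$ is concave.

**Assumption 2.** For every $\omega$, $v(\cdot,\omega)+h(\cdot)$ is nondecreasing.

Assumption 2 says that raising the action never hurts the congruent type more than it hurts the noncongruent type.

Both assumptions hold in the *quadratic case*, where $\Omega\subset[0,\infty)$ has at least two points, $v=-(x-\omega)^2$, and $h=x^2$. Liu's baseline is the quadratic case with $X=\Omega=\{0,1,r\}$, $r>2$, prior $(p,1-2p,p)$, and $1<R<(r-1)^2$.

## 3 Analysis

Write $y_+=\max\{y,0\}$. For a standard $s\ge0$, define

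$$\rho_s(x):=1-\frac{(s-h(x))_+}{R},\qquad w_s(x,i):=v(x,i)-(s-h(x))_+ .$$

If the principal retains with probability $\rho_s(x)$, the congruent type earns $R+w_s(x,i)$. His value of information is then

$$J(D,s):=\mathbb E\max_{x\in D}w_s(x,\omega)-\max_{x\in D}w_s(x,\varnothing).$$

For a delegation set $D$, let

$$d:=\min D,\qquad s_D:=h(d)+R,\qquad a:=\max\{x\in D:h(x)\le s_D\}.$$

Thus $a$ is the highest permitted action that the noncongruent type could be induced to take. Let $\alpha$ and $\nu$ be the distributions of the congruent and noncongruent types' actions. Proofs are collected in Appendix B.

**Lemma 1.** *In any equilibrium under $D$, write the noncongruent type's payoff as $R-s$. Then:*

1. *$s\in[h(d),s_D]$, and every action $x$ that is optimal for some type is retained with probability $\rho_s(x)$.*
2. *The congruent type with information $i$ maximizes $w_s(\cdot,i)$ over $D$, and he values information at $J(D,s)$.*
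3. *If $s<s_D$, then $\alpha=\nu$ and the equilibrium is uninformative.*

Every informative equilibrium therefore has the highest standard, $s_D$. The next lemma describes all behavior at that standard. For $\lambda\in[0,1]$, let $\kappa(x)$ equal $1$, $\lambda$, or $0$ according as $h(x)$ is below, equal to, or above $s_D$.

**Lemma 2.** *The agent's strategies belong to an equilibrium with standard $s_D$ if and only if both of the following hold.*

1. *The congruent type's strategy is optimal against $\rho_{s_D}$.*
2. *For some $\lambda\in[0,1]$, the noncongruent type acts as if he drew $x$ from $\alpha$, played it with probability $\kappa(x)$, and otherwise played $d$.*

*The principal's payoff is then*

$$\pi B+\mathbb E\Big[\pi v(x,\omega)+(1-\pi)\Big(\kappa(x)\,v(x,\varnothing)+(1-\kappa(x))\big(v(d,\varnothing)+\pi B\big)\Big)\Big],\tag{1}$$

*where the expectation is over the state and the congruent type's action.*

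The noncongruent type copies the reforms he can afford. He does not copy the others, and falls back to $d$, where he is replaced.

### 3.1 Baseline: a fixed delegation set

Define the two cutoffs

$$\bar k(D):=J(D,s_D),\qquad \underline k(D):=\min_{s\in[h(d),\,s_D]}J(D,s).$$

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and fix any delegation set $D$.*

1. *An informative equilibrium exists if and only if $k\le\bar k(D)$. In that case a fully informative one exists.*
2. *An uninformative equilibrium exists if and only if $k\ge\underline k(D)$. For $k<\underline k(D)$, every equilibrium is fully informative.*
3. *$\underline k(D)=\min\{J(D,h(a)),\ \bar k(D)\}$.*

An equilibrium thus always exists, and the two kinds coexist exactly when $k\in[\underline k(D),\bar k(D)]$. Table 1 evaluates the cutoffs in Liu's baseline. There $k^0=p(r-1)^2$, and $k^S$, $k^M$, and $k_2$ are the thresholds in Liu's Propositions 2 and 3 and Remark 1.

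**Table 1: The cutoffs in the three-state model**

| $D$ | $\bar k(D)$ | $\underline k(D)$ |
|---|---|---|
| $\{0,1,r\}$ | $\min\{k^0+p(R-1),\,k_2\}$ | $\min\{k^0,k_2\}$ |
| $\{1,r\}$ | $k^S$ | $\min\{k^0,k^S\}$ |
| $\{0,r\}$ | $k^M$ | $\min\{pr^2,k^M\}$ |
| $\{0,1\}$ | $0$ | $0$ |

In the first row, an informative equilibrium must retain the moderate reform with probability $1/R$. This is why full delegation has no informative equilibrium under pure retention.

### 3.2 Constrained delegation

#### 3.2.1 Eliminating the status quo

For $d\in X$, let $X_d:=X\cap[d,\infty)$ be the set with floor $d$. To measure how coarse $X$ is, let $\Delta$ be the supremum of $h(y)-h(x)$ over pairs $x<y$ in $X$ with no feasible action between them. Set $\Delta=0$ if $X$ is an interval.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, and let $d\in X$.*

1. *The cutoffs of $X_d$ at rent $R$ equal those of full delegation at rent $R+h(d)$:*
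$$\bar k(X_d)=J(X,R+h(d)),\qquad \underline k(X_d)=\min_{0\le s\le R+h(d)}J(X,s).$$
2. *$\underline k(X_d)$ is nonincreasing in $d$.*
3. *$\bar k(X_d)\le\bar k(X)+\Delta$. In particular, if $X$ is an interval, no floor raises either cutoff.*

A floor worsens the noncongruent type's fallback, and so raises the standard. If the next reform up is far away, an uninformed congruent type must either accept a career risk or make a large policy jump. Information helps him choose, and this is Liu's mechanism. If reforms can be scaled continuously, he instead chooses one that just meets the new standard.

Part 2 holds for every feasible set: if full delegation has an uninformative equilibrium, so does every floor. Under pure retention a floor can also help by removing the need to randomize. That effect is absent here because we allow mixing.

#### 3.2.2 Eliminating the moderate options

We next ask how far any restriction can go. In the quadratic case, let $m:=\mathbb E\,\omega$ and

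$$x^*(R):=m+\sqrt{m^2+R},\qquad K(R):=x^*(R)\,\mathbb E|\omega-m|+\mathbb E\big[(\omega-x^*(R))_+^2\big].$$

**Proposition 3.** *Consider the quadratic case.*

1. *Every delegation set satisfies $\bar k(D)\le K(R)$ and $\underline k(D)\le J(D,h(d))\le K(0)$.*
2. *Suppose $X=[0,\bar x]$ with $\bar x\ge\max\{x^*(R),\max\Omega\}$. Then $D^*=\{0\}\cup[x^*(R),\bar x]$ satisfies $\bar k(D^*)=K(R)$. Every set that attains this bound contains $0$ and excludes all of $(0,x^*(R))$.*
3. *$K$ is strictly increasing and unbounded.*

The number $J(D,h(d))$ is the value of information to a congruent agent with no career concerns. So in the setting of part 2, at costs in $(K(0),K(R)]$ a careerist can be motivated, while an unaccountable agent cannot be motivated by any delegation set. This advantage always depends on equilibrium selection, because $\underline k(D)\le K(0)$.

The set $D^*$ maximizes motivation, but it may distort policy severely. We now turn to the principal's payoff.

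### 3.3 Choosing among delegation strategies

#### 3.3.1 The form of an optimal set

A *floor with at most two gaps* is a set

$$\{x\in X:d\le x\le a\}\ \cup\ \{x\in X:x\ge b,\ v(x,\varnothing)\le v(e,\varnothing)\},\tag{2}$$

where $d\le a\le b\le e$ are feasible actions with $h(a)\le h(d)+R\le h(b)$ and $v(b,\varnothing)\le v(e,\varnothing)$.

The first gap, $(a,b)$, lies at the standard. The second consists of the actions above $b$ whose expected policy payoff exceeds that of $e$. By concavity it is empty or an interval containing the ex ante optimal action, possibly extending to $\bar x$.

The *principal's problem* is to choose a delegation set and an equilibrium under it so as to maximize her payoff.

**Proposition 4.** *Suppose Assumptions 1 and 2 hold.*

1. *Every $D$ with $\bar k(D)>0$ is contained in a set $\hat D$ of the form (2) with $\bar k(\hat D)\ge\bar k(D)$ and $\underline k(\hat D)\ge\underline k(D)$. For each fully informative equilibrium under $D$, there is one under $\hat D$ with the same selection payoff and a weakly higher policy payoff.*
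2. *The principal's problem has a solution. Some solution either has at most two actions and is uninformative, or has the form (2) and is fully informative.*

Part 1 improves the payoff and both cutoffs together. The form (2) therefore also suffices for a principal who requires every equilibrium to be informative. If $X$ has $N$ elements, there are at most $N^4$ such sets, compared with $2^N-1$ delegation sets.

None of the three restrictions can be dropped.

**Example 1.** *In the quadratic case, let $X=\{0,1,\dots,7\}$, and let the states $1,3,7$ have probabilities $\frac15,\frac15,\frac35$. Let $R=2$, $k=8$, $\pi=0.99$, and $B=1$. The unique optimal delegation set is $\{1,3,7\}$, and every equilibrium under it is fully informative.*

Action $0$ is removed because the noncongruent type would take it. Action $2$ is removed because the congruent type would pander to it in state $1$. Actions $4$, $5$, and $6$ are removed because each would make ignorance too attractive.

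#### 3.3.2 The status quo versus the moderate options

Proposition 2 does not make floors useless. On an interval of actions with quadratic losses, a principal who wants information must, at almost every cost, use a version of one of Liu's two successful restrictions.

**Proposition 5.** *Consider the quadratic case with $X=[0,\bar x]$. For all $k$ outside a set of Lebesgue measure zero, the following holds. If $D$ supports an equilibrium that is best for the principal among all fully informative equilibria of all delegation sets, then $0\notin D$ or $D\cap(0,\sqrt R\,]=\emptyset$.*

A small floor improves the noncongruent type's action to first order. If some reform in $(0,\sqrt R\,]$ is permitted, the cost in motivation is only of second order. The floor is then valuable as discipline.

## 4 Conclusion

Under Assumptions 1 and 2, retention in any D1 equilibrium is governed by a single standard. This yields exact conditions for learning in some equilibrium and in every equilibrium, and it reduces the design of informative delegation to a floor and two gaps. It also separates their roles: a floor disciplines the noncongruent type, but it strengthens the incentive to learn only when combined with holes in the action set.

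The analysis relies on an all-or-nothing information decision and on a single noncongruent type with state-independent preferences. We do not know whether two gaps suffice without these features.

# Appendices

## A Solution concept and refinement

Fix $D$. The congruent type's strategy is an acquisition probability $\tau$ and a measurable map $\sigma$ from $\Omega\cup\{\varnothing\}$ to distributions on $D$. Thus $\alpha=(1-\tau)\sigma(\varnothing)+\tau\,\mathbb E\,\sigma(\omega)$. The noncongruent type's strategy is $\nu$. The principal has a Borel retention rule $\rho:D\to[0,1]$ and a Borel belief $\mu:D\to[0,1]$ that the agent is congruent. Let

$$U_i:=\sup_{x\in D}\{v(x,i)+R\rho(x)\},\qquad U_n:=\sup_{x\in D}\{-h(x)+R\rho(x)\}.$$

The smallest retention probabilities that would attract each type to $x$ are

$$\eta_c(x):=\min_i\frac{U_i-v(x,i)}{R},\qquad \eta_n(x):=\frac{U_n+h(x)}{R}.$$

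The minimum exists because $U_i$ is continuous on the compact set $\Omega\cup\{\varnothing\}$. An equilibrium satisfies four conditions.

- **(E1)** Each $\sigma(i)$ is concentrated on actions attaining $U_i$, and $\nu$ on actions attaining $U_n$.
- **(E2)** $\tau$ maximizes $\tau(\mathbb E\,U_\omega-U_\varnothing-k)$.
- **(E3)** $\mu$ is a density of $\pi\alpha$ with respect to $\pi\alpha+(1-\pi)\nu$. Also, $\rho=1$ where $\mu>\pi$, and $\rho=0$ where $\mu<\pi$.
- **(E4)** If $\eta_c(x)<\min\{\eta_n(x),1\}$, then $\mu(x)=1$. If $\eta_n(x)<\min\{\eta_c(x),1\}$, then $\mu(x)=0$.

Condition (E4) is the D1 form of divinity (Banks and Sobel 1987; Cho and Kreps 1987). It follows from (E1) and (E3) outside an $(\alpha+\nu)$-null set, so it restricts only off-path beliefs.

As in Liu (2021), the refinement treats information states as types. We evaluate an informed type at his sequentially rational payoff even when $\tau=0$. Liu's robustness appendix instead evaluates him at the uninformed action. The two conventions can differ only in uninformative equilibria.

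Condition (E3) implies the following inequalities between measures:

$$\nu\le\alpha\ \text{ on }\{\rho>0\},\qquad \nu\ge\alpha\ \text{ on }\{\rho<1\}.\tag{3}$$

If $\gamma$ is the joint law of the congruent type's action and the state, the principal's payoff is

$$\pi\int v\,d\gamma+(1-\pi)\int v(x,\varnothing)\,d\nu+\pi B+\pi(1-\pi)B\int\rho\,d(\alpha-\nu).\tag{4}$$

The first two terms are her policy payoff, and the last two are her selection payoff.

We call $(\tau,\sigma)$ *optimal against $\rho_s$* if each $\sigma(i)$ is concentrated on maximizers of $w_s(\cdot,i)$ over $D$ and $\tau$ maximizes $\tau(J(D,s)-k)$. Such a strategy exists, because the largest maximizer is upper semicontinuous in $i$ and hence measurable.

## B Technical results and omitted proofs

**Proof of Lemma 1.** Since $-h(d)\le U_n\le R-h(d)$, the number $s=R-U_n$ lies in $[h(d),s_D]$. By definition $\rho_s=\min\{\eta_n,1\}$. Since $\rho\le\eta_n$ and $\rho\le1$, we have $\rho\le\rho_s$.

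Suppose $U_i<v(x,i)+R\rho_s(x)$ for some $i$ and $x$. Then $\eta_c(x)<\rho_s(x)$, so (E4) gives $\mu(x)=1$ and hence $\rho(x)=1$. But then $U_i\ge v(x,i)+R$, a contradiction. Together with $\rho\le\rho_s$, this shows

$$U_i=R+\max_{x\in D}w_s(x,i)\quad\text{for every }i.$$

An action attaining $U_i$ must therefore maximize $w_s(\cdot,i)$ and satisfy $\rho(x)=\rho_s(x)$. An action attaining $U_n$ satisfies $\rho(x)=\eta_n(x)\le1$, so $\rho(x)=\rho_s(x)$ and $h(x)\le s$. This proves parts 1 and 2.

If $s<s_D$, then $\rho_s>0$ on $D$, so $\rho>0$ holds $\nu$-almost everywhere. By (3), $\nu\le\alpha$. Both are probability measures, so they are equal, and $\alpha$ is concentrated on $L=\{x\in D:h(x)\le s\}$.

On $L$ we have $w_s=v+h-s$, which is nondecreasing in $x$ by Assumption 2. If $\tau>0$, it follows that $\max L$ maximizes $w_s(\cdot,\omega)$ over $D$ in almost every state. Then $J(D,s)=0<k$, contradicting (E2). ∎

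The next lemma supplies beliefs for all our constructions.

**Lemma 3.** *Let $s\in[h(d),s_D]$. Suppose $(\tau,\sigma)$ is optimal against $\rho_s$, $\nu$ is concentrated on $\{x\in D:h(x)\le s\}$, and (3) holds with $\rho_s$ in place of $\rho$. Then these strategies belong to an equilibrium with standard $s$.*

**Proof.** Let $A$ be the closed set of actions that maximize $w_s(\cdot,i)$ over $D$ for some $i$. Let $Z=\{x\in D\setminus A:h(x)\le s\}$. Set $\rho=0$ on $Z$ and $\rho=\rho_s$ elsewhere.

Because $\alpha(Z)=0$, (3) gives $\nu(Z\cap\{\rho_s>0\})=0$. So $\rho\le\rho_s$, with equality on $A$ and $\nu$-almost everywhere. It follows that $U_i=R+\max_Dw_s(\cdot,i)$, that $U_n=R-s$, and that (E1) and (E2) hold.

Set $\mu=1$ on the $\nu$-null set $\{h>s\}$ and $\mu=0$ on the $\alpha$-null set $Z$. On the remaining actions, take a version of the Bayesian posterior. By (3), it is almost everywhere at least $\pi$ where $\rho_s>0$ and at most $\pi$ where $\rho_s<1$. Reset it to $\pi$ on the exceptional null set. Then (E3) holds.

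Finally, $\eta_c\ge\rho_s=\min\{\eta_n,1\}$, with equality on $A$. So the first clause of (E4) never applies. The second applies only if $h(x)<s$ and $x\notin A$, and there $\mu(x)=0$. ∎

**Proof of Lemma 2.** Let $s=s_D$, so that $\rho_s(x)=\min\{1,(h(x)-h(d))/R\}$. In an equilibrium with this standard, Lemma 1 gives condition 1. It also gives $\rho=\rho_s$ outside an $(\alpha+\nu)$-null set, so (3) holds for $\rho_s$.

Hence $\nu=\alpha$ on $\{x>d:h(x)<s\}$, and $\nu\le\alpha$ on $\{h=s\}$, which has at most one point. Moreover $\nu(\{h>s\})=0$. The remaining mass is at $d$, which is condition 2. Conversely, conditions 1 and 2 imply the hypotheses of Lemma 3.

Since $\rho_s(d)=0$, and $\rho_s=1$ wherever $\kappa<1$, we have $\int\rho\,d(\alpha-\nu)=\int(1-\kappa)\,d\alpha$. Substituting in (4) gives (1). ∎

**Lemma 4.** *Let $y\in D$ and $s\ge0$.*

1. *If $s\ge h(y)$, then $w_s(x,i)\le w_s(y,i)$ for all $x\le y$ and all $i$. Hence $J(D,s)=J(D\cap[y,\infty),s)$.*
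2. *If $s\le h(y)$, then $J(D,s)\ge J(D,h(y))$.*
3. *$J(D,\cdot)$ is 1-Lipschitz.*

**Proof.** Part 1 is Assumption 2. Part 3 holds because each of the two terms of $J$ is nonincreasing and 1-Lipschitz in $s$.

For part 2, let $x$ maximize $w_s(\cdot,\varnothing)$ over $D$. If $x\ge y$, raising the standard to $h(y)$ leaves the uninformed payoff unchanged and weakly lowers the informed payoff.

Suppose $x<y$, and let $M(\omega)$ be the maximum of $v(\cdot,\omega)$ over $D\cap[y,\infty)$. By part 1 and the choice of $x$,

$$J(D,h(y))\le\mathbb E[M(\omega)-v(y,\omega)],\qquad J(D,s)=\mathbb E\big[\max_Dw_s(\cdot,\omega)-w_s(x,\omega)\big].$$

We compare the integrands. If $M(\omega)=v(y,\omega)$, the first is zero and the second is nonnegative. If $M(\omega)>v(y,\omega)$, concavity gives $v(y,\omega)\ge v(x,\omega)\ge w_s(x,\omega)$. Also $\max_Dw_s(\cdot,\omega)\ge M(\omega)$, because $w_s=v$ at actions $\ge y$. So the second integrand is again at least the first. ∎

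### B.1 Results for Section 3.1

**Proof of Proposition 1.**

**1. Informative equilibria.** By Lemma 1, an informative equilibrium has standard $s_D$, so it requires $k\le J(D,s_D)$. Conversely, under this inequality $\tau=1$ is optimal against $\rho_{s_D}$, and Lemma 2 gives an equilibrium.

**2. Uninformative equilibria.** If $k<\underline k(D)$, Lemma 1 shows that the value of information exceeds $k$ in every equilibrium. Hence $\tau=1$.

Suppose $k\ge\underline k(D)$. Let $s$ be the largest minimizer of $J(D,\cdot)$ on $[h(d),s_D]$. Then $\tau=0$ is optimal against $\rho_s$. If $s=s_D$, Lemma 2 gives an uninformative equilibrium.

If $s<s_D$, let $y=\max\{x\in D:h(x)\le s\}$. We claim that $y$ maximizes $w_s(\cdot,\varnothing)$. Otherwise, by Lemma 4(1), some maximizer $x$ has $h(x)>s$. A small increase in $s$ then leaves the uninformed payoff unchanged and weakly lowers the informed payoff. This contradicts the choice of $s$. So we may take $\tau=0$ and let both types play $y$, and Lemma 3 applies.

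**3. The formula.** By Lemma 4(2), it suffices to minimize over $s\in[h(a),s_D]$. If $a=\max D$, then $J=0$ on this interval. Otherwise let $\ell(i)=v(a,i)+h(a)$ and $M(i)=\sup\{v(x,i):x\in D,\ x>a\}$. On this interval,

$$J(D,s)=\mathbb E\max\{\ell(\omega)-s,M(\omega)\}-\max\{\ell(\varnothing)-s,M(\varnothing)\}.$$

This is nondecreasing for $s\le\ell(\varnothing)-M(\varnothing)$ and nonincreasing afterward. Its minimum is therefore attained at an endpoint. ∎

### B.2 Results for Section 3.2

**Proof of Proposition 2.** Lemma 4(1) gives $J(X_d,s)=J(X,s)$ for $s\ge h(d)$. Lemma 4(2) gives $J(X,s)\ge J(X,h(d))$ for $s\le h(d)$. Together these prove part 1. Part 2 follows because the minimum is taken over an interval that grows with $d$.

For part 3, let $s=R+h(d)$ and $y=\max\{x\in X:h(x)\le s\}$. If $y=\bar x$, then $J(X,s)=0$ and there is nothing to prove. Otherwise, either $h(y)=s$, or there is a next feasible action $y'$ above $y$ and $h(y')>s$. In both cases $s-h(y)\le\Delta$.

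Let $s'=\max\{R,h(y)\}$, so that $0\le s-s'\le\Delta$. By parts 3 and 2 of Lemma 4,

$$J(X,s)\le J(X,s')+\Delta\le J(X,R)+\Delta.\qquad∎$$

**Proof of Proposition 3.**

**1. The bounds.** We show that $J(D,d^2+P)\le K(P)$ for every $P\ge0$. Part 1 follows by taking $P=R$ and $P=0$.

Let $s=d^2+P$ and $\varepsilon=\omega-m$. Define $\ell(x)=(x-m)^2+(s-x^2)_+$ and $t=\sqrt{\min_D\ell}$. Then $w_s(x,\omega)=-\varepsilon^2+2(x-m)\varepsilon-\ell(x)$. Since $\mathbb E\,\varepsilon=0$,

$$J(D,s)=\mathbb E\max_{x\in D}\big\{2(x-d)\varepsilon-(\ell(x)-t^2)\big\}.\tag{5}$$

When $\varepsilon\le0$, the maximum in (5) is at most zero. When $\varepsilon>0$, use $\ell(x)-t^2\ge((x-m)^2-t^2)_+$ and maximize over all real $x$. The optimum is at $x=m+\max\{t,\varepsilon\}$, so the maximum in (5) is at most

$$2(m-d)\varepsilon+g(t),\qquad\text{where } g(t):=2t\varepsilon+(\varepsilon-t)_+^2 .$$

Since $g'(t)=2\min\{t,\varepsilon\}$, the function $g$ is strictly increasing on $[0,\infty)$ with slope at most $2\varepsilon$.

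Let $T=\sqrt{m^2+P}$. Then

$$t^2\le\ell(d)=(m-d)^2+P\le(T+d)^2,\tag{6}$$

and the last inequality is strict if $d>0$, because $m>0$. Hence $g(t)\le g(T+d)\le g(T)+2d\varepsilon$. For $\varepsilon>0$, the maximum in (5) is therefore at most $2(m+T)\varepsilon+(\varepsilon-T)_+^2$. Taking expectations and using $2\,\mathbb E\,\varepsilon_+=\mathbb E|\varepsilon|$ gives $K(P)$.

**2. Attainment.** Take $P=R$. Under $D^*$ we have $d=0$, $\ell(0)=T^2$, and $\ell(x)=(x-m)^2\ge T^2$ for $x\ge m+T$. So $t=T$. The bounds above are attained by $x=0$ when $\varepsilon\le0$, and by $x=\max\{m+T,\omega\}\in D^*$ when $\varepsilon>0$.

Conversely, suppose $\bar k(D)=K(R)$. Since $\varepsilon>0$ with positive probability and $g$ is strictly increasing, $t=T+d$. By (6), $d=0$ and $t=T$. For $0<x\le\sqrt R$ we have $\ell(x)=T^2-2mx<T^2$. For $\sqrt R<x<m+T$ we have $\ell(x)=(x-m)^2<T^2$. So $D$ contains none of these actions.

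**3. Monotonicity.** We have $K(R)=\mathbb E[(2m\varepsilon+g(T))\mathbf 1\{\varepsilon>0\}]$. This is strictly increasing in $T$ and is at least $T\,\mathbb E|\varepsilon|$. ∎

### B.3 Results for Section 3.3

**Proof of Proposition 4.**

**1. Constructing $\hat D$.** Since $\bar k(D)>0$, the set $D$ contains an action above $a$. Let $b=\inf\{x\in D:x>a\}$. Then $b\in D$ and $h(b)\ge s_D$. Let $e$ maximize $v(\cdot,\varnothing)$ over $D\cap[b,\infty)$, and define $\hat D$ by (2). It is compact and contains $D$. It also has the following property:

$$\text{for every }x\in\hat D\text{ with }x>a,\text{ there is }y\in D\text{ with }a<y\le x.\tag{7}$$

Indeed, if $b>a$ we may take $y=b$, and if $b=a$ then $D$ accumulates at $a$ from the right. By (7), every action of $\hat D$ above $a$ has $h(x)>s_D$. So $D$ and $\hat D$ have the same $d$, $s_D$, and $a$.

**2. The cutoffs.** Fix $s\in[h(a),s_D]$. For an uninformed congruent type, each added action below $a$ is no better than $a$, by Lemma 4(1). Each added action above $a$ is no better than $e$. His uninformed payoff is thus unchanged, while his informed payoff weakly rises. Hence $J(\hat D,s)\ge J(D,s)$. By Proposition 1(3), both cutoffs weakly rise.

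**3. The payoff.** Write $w=w_{s_D}$. We claim that if an action at or below $a$ maximizes $w(\cdot,\omega)$ over $D$, it also does so over $\hat D$.

By Lemma 4(1), $a$ is then a maximizer over $D$. Suppose some $x\in\hat D$ has $w(x,\omega)>w(a,\omega)$. Then $x>a$ and $w(x,\omega)=v(x,\omega)$. Take $y$ from (7), and write $y=\beta a+(1-\beta)x$ with $\beta\in[0,1)$. By concavity and $v(a,\omega)\ge w(a,\omega)$,

$$w(y,\omega)=v(y,\omega)\ge\beta v(a,\omega)+(1-\beta)v(x,\omega)>w(a,\omega).$$

This contradicts the optimality of $a$ in $D$, and proves the claim.

Now take a fully informative equilibrium under $D$. Keep every informed choice at or below $a$. Replace every informed choice above $a$ by the largest maximizer of $w(\cdot,\omega)$ over $\hat D$. That maximizer is above $a$, because the original choice was at least as good as every action of $\hat D$ at or below $a$. Since $w=v$ above $a$, the replacement weakly raises the policy payoff.

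Keep $\tau=1$, and let $\sigma(\varnothing)$ be any optimal choice. The new strategy is optimal under $\hat D$, by the claim and because $k\le\bar k(\hat D)$. With the same $\lambda$, Lemma 2 gives an equilibrium in which $\nu$ and the selection payoff are unchanged. This proves part 1.

**4. Existence.** By Lemma 1 and (4), an equilibrium with $s<s_D$ yields at most $\max_Xv(\cdot,\varnothing)+\pi B$. A singleton delegation set attains this payoff. So we may restrict attention to the equilibria of Lemma 2. For fixed $\lambda$, (1) is affine in $\tau$, and an interior $\tau$ is optimal only if both $0$ and $1$ are. So we may also take $\tau\in\{0,1\}$.

Choose a sequence $(D_j,\gamma_j,\nu_j)$ of such equilibria, with a common $\tau$, whose payoffs approach the supremum. Along a subsequence, $D_j\to D$ in the Hausdorff metric, and $\gamma_j\to\gamma$ and $\nu_j\to\nu$ weakly. Then $s_j:=s_{D_j}\to s:=s_D$, and $\max_{D_j}w_{s_j}(\cdot,i)\to\max_Dw_s(\cdot,i)$ uniformly in $i$. We check the hypotheses of Lemma 3.

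- Since $\bar k(D_j)\to\bar k(D)$, the choice $\tau$ remains optimal.
- The law $\gamma$ is supported on $D\times\Omega$, and $\nu$ on $\{x\in D:h(x)\le s\}$.
- If $\tau=1$, then $\int w_s\,d\gamma=\mathbb E\max_Dw_s(\cdot,\omega)$, so the conditional laws of $\gamma$ are optimal in almost every state. If $\tau=0$, then $\gamma$ is a product measure whose action marginal $\alpha$ is concentrated on maximizers of $w_s(\cdot,\varnothing)$. At all remaining information states, use the largest maximizer.
- Condition (3) for $\rho_s$ says that $\int\rho_s\,d(\alpha-\nu)$ equals the mass of the positive part of $\alpha-\nu$. Equivalently, $\int(\rho_s-f)\,d(\alpha-\nu)\ge0$ for every continuous $f:X\to[0,1]$. This inequality passes to the limit, because $\rho_{s_j}\to\rho_s$ uniformly.

So the limit is an equilibrium outcome. By (4), with $\rho_s$ in place of $\rho$, it attains the supremum.

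**5. The form of a solution.** If $\tau=1$, apply part 1. If $\tau=0$, then (1) is an average under $\alpha$ of a function of $x$. We may therefore replace $\alpha$ by a point mass at some maximizer $x$ of $w_s(\cdot,\varnothing)$ without lowering the payoff.

The set $\{d,x\}$ has the same standard and the same uninformed payoff as $D$, and a weakly lower informed payoff. So $\tau=0$ remains optimal. By Lemma 2, the same outcome is an equilibrium outcome under $\{d,x\}$. ∎

**Verification of Example 1.** The mean is $5$ and the variance is $V=32/5$. Under $\{1,3,7\}$ the standard is $3$ and $a=1$. The informed congruent type matches the state, so $\mathbb E\max w_3=-2/5$. His uninformed payoff is $-V-4=-52/5$. Thus $\bar k=10$ and $J(D,1)=52/5$, so $\underline k=10>8$. By (1), the principal's payoff net of $\pi B$ is

$$-(1-\pi)(V+16)+\tfrac45\pi(1-\pi).$$

Suppose instead that, under some set, the congruent type is uninformed or uses a pure strategy that misses some state. His expected loss is then at least $1/5$, so the net payoff is at most

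$$-\pi/5-(1-\pi)V+\pi(1-\pi).$$

This is smaller, because $\pi/5>16(1-\pi)+\pi(1-\pi)/5$ at $\pi=0.99$.

Since (1) is affine in the congruent type's mixing, any optimal set $D$ has an optimal equilibrium in which he plays a pure strategy. He must then acquire information and match every state, so $\{1,3,7\}\subseteq D$. We rule out the other actions.

- If $0\in D$, the noncongruent type's fallback is $0$ rather than $1$, and the rest of (1) is unchanged. The payoff is strictly lower. So $d=1$ and $s_D=3$.
- If $2\in D$, then $w_3(2,1)=-1>-2=w_3(1,1)$, so state $1$ is not matched.
- If $D$ contains $4$, $5$, or $6$, then $\bar k(D)\le-2/5+V+1=7<8$. ∎

**Proof of Proposition 5.** Let $\Pi(k)$ be the supremum of the principal's payoff over fully informative equilibria of all delegation sets, on the interval of costs where one exists. Such an equilibrium remains one when $k$ falls. So $\Pi$ is nonincreasing, and hence has a finite derivative almost everywhere.

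Fix $k$ at which it does. Suppose a fully informative equilibrium under $D$ attains $\Pi(k)$, with $d=0$ and $a>0$. Let $z=\sqrt R$. The congruent type chooses an action above $z$ with some probability $q>0$, since otherwise $\bar k(D)=0$. By Lemma 2, $\nu(\{0\})\ge q$.

Note that $w_s(x,\omega)=2x\omega-\max\{x^2,s\}-\omega^2$. So an action below $a$ can be optimal only at $\omega=0$, where all actions with $x^2\le s$ are optimal.

For small $\delta>0$, let $z'=\sqrt{R+\delta^2}$. We construct a set $D'$ with floor $\delta$, and hence standard $z'^2$.

*Case 1: $a<z$.* Let $b>z$ be the next action of $D$ above $a$. Define

$$\theta=\frac{b^2-R}{2(b-a)}\in(0,b),\qquad a'=a+\frac{\delta^2}{2\theta},\qquad D'=[\delta,a']\cup(D\cap[b,\bar x]).$$

For small $\delta$ we have $\delta<a$ and $a'<z'<b$. The congruent type's gain from $b$ over $a$ under $D$ is $2(b-a)(\omega-\theta)$. His gain from $b$ over $a'$ under $D'$ is $2(b-a')(\omega-\theta)$. For $\omega\le\theta$, the best action in $D\cap[b,\bar x]$ is $b$. So under both sets he switches from low to high actions at $\theta$.

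An optimal informed strategy under $D'$ is therefore obtained by replacing $a$ with $a'$, replacing each $y<a$ with $\max\{y,\delta\}$, and keeping all other choices.

*Case 2: $a=z$.* Let $a'=z'$ and $D'=[\delta,z']\cup(D\cap(z',\bar x])$. This is feasible for small $\delta$, since $\bar x>z$. At $\omega>0$, the optimal actions under $D$ are the points of $D\cap[z,\bar x]$ nearest to $\omega$. Under $D'$ they are the nearest points of $D'\cap[z',\bar x]$. These two sets are within Hausdorff distance $z'-z=O(\delta^2)$. Moreover, $z'$ is optimal under $D'$ whenever $z$ is optimal under $D$.

Replace $z$ with $z'$, each $y<z$ with $\max\{y,\delta\}$, and each choice above $z$ with the largest optimal action in $D'$. The new distribution $\alpha'$ satisfies $\alpha'(\{z'\})\ge\alpha(\{z\})$. So we can choose $\lambda'\in[0,1]$ with $\lambda'\alpha'(\{z'\})=\lambda\alpha(\{z\})$.

*Comparison.* In both cases, the congruent type's informed and uninformed maximal payoffs change by $O(\delta^2)$. So $\bar k(D')\ge k-C\delta^2$ for some constant $C>0$. Lemma 2 then gives a fully informative equilibrium under $D'$ at cost $k-C\delta^2$ with the strategies just described.

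In this equilibrium the selection payoff is unchanged, and the congruent type's policy payoff changes by $O(\delta^2)$. The noncongruent type's distribution is the image of $\nu$ under the map that sends $a$ to $a'$ and each $y<a$ to $\max\{y,\delta\}$. For $\delta<m$, this raises the principal's payoff by at least $(1-\pi)q(2m\delta-\delta^2)-O(\delta^2)$. Therefore

$$\Pi(k-C\delta^2)-\Pi(k)\ge2(1-\pi)qm\,\delta-O(\delta^2).$$

Dividing by $C\delta^2$ and letting $\delta\to0$ contradicts the finiteness of $\Pi'(k)$. ∎
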